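# A Short Proof of the Gnedenko Condition for the Slope Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wood and Zhang estimate the Lipschitz constant of a univariate function $g$ by fitting a Reverse Weibull distribution to maxima of sampled slopes. Their main theorem concerns a smooth $g$ for which $|g'|$ has a unique maximiser, which is interior and of finite order $2p$. It states that the slope distribution satisfies the Gnedenko condition with exponent $1/p$. We prove this by showing that a dilation carries one level set of the slope into another. The proof uses only elementary calculus, and needs neither an expansion of the slope nor an asymptotic formula for an area. Uniqueness of the maximiser is meant on the closed interval, as in the original proof. We also determine exactly when uniqueness on the open interval suffices.

**Key words:** Global optimisation, Lipschitz constant, Gnedenko condition, level set, regular variation

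## 1. Introduction

Lipschitz methods of global optimisation need a bound on the slopes of the objective function $g$. When only values of $g$ are available, this bound must be inferred from observed slopes. Strongin [7] multiplied the largest observed slope by a safety factor. Wood and Zhang [9] instead sampled slopes at random and estimated the upper end of their distribution by extreme value theory, much as de Haan [4] had done for function values. Weng *et al.* [8] later used a variant based on gradient norms for neural networks, and Knuth *et al.* [6] used sampled slopes in motion planning, checking the fitted distribution by a statistical test.

The estimator is justified by [9, Theorem 2], which establishes the Gnedenko condition for the slope distribution. The only proof known to us is the original one, and it has two stages. In the first, nested Taylor expansions and a Vandermonde convolution identity show that the slope, near its maximum, is a constant plus a negative definite homogeneous polynomial plus a small remainder. In the second, a result quoted from Archetti *et al.* [1] gives the asymptotic area of the level sets of such a function. That result is obtained by trapping each level set between two comparison sets.

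Comparison with a homogeneous model is the customary approach in random search, where a maximum of order $\beta$ in dimension $d$ gives the exponent $d/\beta$. See Zhigljavsky and Žilinskas [10], and Dai and Zhang [3, Proposition 3.2] for a recent version of the trapping argument.

Our proof keeps the level sets of [1, 9] but omits both stages. The Gnedenko condition concerns only the ratio of two areas, so we compare the two level sets with each other and introduce no model. A slope is an average of $g'$, and so the comparison reduces to one inequality in one variable. The averaging formula is classical, being the first case of the Hermite–Genocchi formula. The comparison is in the spirit of the standard argument for inverting a regularly varying function; see [2] for that theory.

Section 2 fixes notation and describes the idea. Section 3 proves the theorem, and then treats multiple maximisers and endpoints. Section 4 summarises.

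## 2. The Method

Let $g\in C^1[a,b]$ have Lipschitz constant $M=\max_{[a,b]}|g'|>0$. On $D=[a,b]\times[a,b]$ define the absolute slope

$$
s(x,y)=\begin{cases}|g(x)-g(y)|/|x-y| & \text{if } x\ne y,\\ |g'(x)| & \text{if } x=y.\end{cases}
$$

Fix $\delta>0$, and let $F$ be the cumulative distribution function of $s$ at a point drawn uniformly from the strip $S=\{(x,y)\in D:|x-y|<\delta\}$. The *Gnedenko condition* with exponent $k>0$ is

$$
\lim_{\epsilon\to0+}\frac{1-F(M-c\epsilon)}{1-F(M-\epsilon)}=c^k\qquad\text{for every } c>0. \tag{1}
$$

Its interest is that it gives the largest of $n$ independent slopes, suitably normalised, a Reverse Weibull limit with shape parameter $k$ [5]. We make no use of this fact.

Write $\mu$ for area, and put

$$
D_\epsilon=\{(x,y)\in D: s(x,y)>M-\epsilon\},\qquad\text{so that}\qquad 1-F(M-\epsilon)=\frac{\mu(D_\epsilon\cap S)}{\mu(S)}.
$$

The idea can be seen in the test function $g(x)=x-x^3/3$ on $[-1,1]$, for which $s(x,y)=1-(x^2+xy+y^2)/3$. As noted in [9], the small level sets are ellipses. They satisfy $\sqrt c\,D_\epsilon=D_{c\epsilon}$, so the ratio of their areas is $c$, and neither area has to be found.

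In general the level sets are not similar to one another. At a maximum of order $2p$ placed at the origin, however, we shall see that $\lambda D_\epsilon\subset D_{c\epsilon}$ for each $0<\lambda<c^{1/(2p)}$ and all small $\epsilon$. This inclusion is enough.

## 3. The Gnedenko Condition

THEOREM 1 (Wood and Zhang). *Let $p\ge1$ be an integer and let $g\in C^{2p+2}[a,b]$. Assume that $|g'|$ attains its maximum $M>0$ over $[a,b]$ at just one point $z$, that $z\in(a,b)$, and that*

$$
g''(z)=\dots=g^{(2p)}(z)=0,\qquad g^{(2p+1)}(z)\neq0.
$$

*Then, for every $\delta>0$, the distribution $F$ satisfies (1) with $k=1/p$.*

*Proof.* Translating, and replacing $g$ by $-g$ if necessary, we may take $z=0$ and $g'(0)=M$. Put $h=M-g'\ge0$. Taylor's theorem gives $h(t)=At^{2p}+o(t^{2p})$ with $A\ne0$, so

$$
\lim_{t\to0}\frac{h(\lambda t)}{h(t)}=\lambda^{2p}\qquad\text{for every }\lambda>0. \tag{2}
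$$

By the fundamental theorem of calculus,

$$
s(x,y)=\left|\int_0^1 g'\bigl(ux+(1-u)y\bigr)\,du\right|\qquad\text{on } D. \tag{3}
$$

Thus $s$ is continuous and at most $M$. It equals $M$ only if $|g'|=M$ all the way from $x$ to $y$, so the origin is its only maximiser. By continuity $\mu(D_\epsilon)>0$. By compactness of $D$, any given neighbourhood of the origin contains $D_\epsilon$ for all small $\epsilon$. In particular $D_\epsilon$ and $D_{c\epsilon}$ eventually lie in $S$, and the quotient in (1) is then $\mu(D_{c\epsilon})/\mu(D_\epsilon)$.

Fix $c>0$ and $0<\lambda<c^{1/(2p)}$. By (2) there is an open interval $I$ about $0$, with $I$ and $\lambda I$ contained in $[a,b]$, on which

$$
g'(t)>0\qquad\text{and}\qquad h(\lambda t)\le c\,h(t).
$$

Take $\epsilon$ so small that $D_\epsilon\subset I\times I$. For $(x,y)\in D_\epsilon$, formula (3) gives

$$
\begin{aligned}
M-s(\lambda x,\lambda y)&\le\int_0^1 h\bigl(\lambda(ux+(1-u)y)\bigr)\,du\\
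&\le c\int_0^1 h\bigl(ux+(1-u)y\bigr)\,du=c\bigl(M-s(x,y)\bigr)<c\epsilon,
\end{aligned}
$$

where the equality holds because $g'>0$ on $I$. Hence $\lambda D_\epsilon\subset D_{c\epsilon}$, and so $\mu(D_{c\epsilon})\ge\lambda^2\mu(D_\epsilon)$. Letting $\epsilon\to0+$ and then $\lambda\uparrow c^{1/(2p)}$, we obtain

$$
\liminf_{\epsilon\to0+}\frac{\mu(D_{c\epsilon})}{\mu(D_\epsilon)}\ge c^{1/p}\qquad\text{for every } c>0.
$$

The same inequality, with $1/c$ in place of $c$ and $c\epsilon$ in place of $\epsilon$, reads $\liminf\mu(D_\epsilon)/\mu(D_{c\epsilon})\ge c^{-1/p}$. This is the matching upper bound, and (1) follows. ∎

The proof of the theorem is now complete, and the rest of this section is supplementary. Derivatives beyond the first were used only to obtain (2). Taking (2) as the hypothesis, we can also allow several maximisers, possibly at endpoints. For smooth functions, extensions of this kind are stated without proof in [9, Propositions 4 and 5].

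PROPOSITION 2. *Let $g\in C^1[a,b]$, and let $|g'|$ attain its maximum $M>0$ at exactly the points $z_1,\dots,z_m$ of $[a,b]$. Assume that for each $i$ there is a $\beta_i>0$ with*

$$
\lim_{t\to0}\frac{M-|g'(z_i+\lambda t)|}{M-|g'(z_i+t)|}=\lambda^{\beta_i}\qquad\text{for every }\lambda>0,
$$

*the limit being one-sided if $z_i$ is an endpoint. Then, for every $\delta>0$, the distribution $F$ satisfies (1) with $k=2/\max_i\beta_i$.*

To weigh the maximisers against each other we use a standard fact from the theory of regular variation [2].

LEMMA 3. *If $T$ is positive and nondecreasing on $(0,\infty)$ and $T(\epsilon/2)/T(\epsilon)\to2^{-k}$ as $\epsilon\to0+$, then $T(\epsilon)=\epsilon^{k+o(1)}$.*

*Proof.* The increments of the sequence $\log_2T(2^{-n})$ tend to $-k$, so its $n$th term is $-kn+o(n)$. Monotonicity deals with $2^{-n-1}\le\epsilon\le2^{-n}$. ∎

*Proof of Proposition 2.* By (3), the maximisers of $s$ are the points $(z_i,z_i)$. Choose disjoint closed squares $N_i\subset S$ which are neighbourhoods of these points relative to $D$, and put $T_i(\epsilon)=\mu(D_\epsilon\cap N_i)>0$. By compactness, $D_\epsilon\cap N_i$ shrinks to $(z_i,z_i)$, and for small $\epsilon$

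$$
1-F(M-\epsilon)=\frac1{\mu(S)}\sum_i T_i(\epsilon).
$$

Fix $i$ and normalise so that $z_i=0$ and $g'(0)=M$. Apply the dilation argument of Theorem 1 to $D_\epsilon\cap N_i$, with $\beta_i$ in place of $2p$. The interval $I$ is now a neighbourhood of $0$ relative to $[a,b]$, so short that $I\times I$ and $\lambda(I\times I)$ lie in $N_i$. This choice is also possible at an endpoint, since $\lambda>0$. We obtain

$$
T_i(c\epsilon)/T_i(\epsilon)\to c^{2/\beta_i}\qquad\text{for every } c>0.
$$

For small $\epsilon$, the quotient in (1) is the mean of these $m$ quotients with weights $T_i(\epsilon)/\sum_jT_j(\epsilon)$. Lemma 3 gives $T_i(\epsilon)=\epsilon^{2/\beta_i+o(1)}$, so the $i$th weight tends to zero unless $\beta_i$ is maximal. The result follows. ∎

For example, $g'(x)=1-|x|^\beta$ on $[-1,1]$ gives $k=2/\beta$ for every $\beta>0$.

One point in the wording of [9, Theorem 2] needs attention. It asks for a unique maximiser $z\in(a,b)$, which could be read as allowing $|g'|=M$ at an endpoint as well. The proof in [9] excludes this, since it infers from uniqueness that the diameter of $D_\epsilon$ tends to zero, and we have stated Theorem 1 accordingly. Under the wider reading the conclusion can fail. The next result identifies all the cases in which it holds.

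PROPOSITION 4. *Let $g$ be as in Theorem 1, except that $|g'|$ may also equal $M$ at $a$ or $b$, and let $\delta>0$. Then (1) holds with $k=1/p$ if and only if, at each endpoint $e$ with $|g'(e)|=M$, at least one of $g''(e),\dots,g^{(2p+1)}(e)$ is non-zero.*

*Proof.* Suppose that the endpoint condition holds. By Taylor's theorem, Proposition 2 applies with $\beta=2p$ at $z$, and with $\beta=j-1\le2p$ at a maximising endpoint $e$, where $g^{(j)}(e)$ is the first non-zero derivative in the list. Hence $k=1/p$.

Suppose instead that all the listed derivatives vanish at a maximising endpoint $e$. We may take $g'(e)=M$. Then $M-g'(t)\le C|t-e|^{2p+1}$ on $[a,b]$ for some $C>0$. By (3), for small $\epsilon$ the set $D_\epsilon\cap S$ contains every point of $D$ whose coordinates both differ from $e$ by less than $(\epsilon/C)^{1/(2p+1)}$. Therefore

$$
1-F(M-\epsilon)\ge(\epsilon/C)^{2/(2p+1)}/\mu(S).
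$$

If (1) held with $k=1/p$, Lemma 3 would give $1-F(M-\epsilon)=\epsilon^{1/p+o(1)}$. This is impossible, since $2/(2p+1)<1/p$. ∎

Failure occurs even for a polynomial. Let $g'(x)=1-x^2(1-x)^4$ on $[-1/4,1]$, so that $0<g'\le1$. The only interior maximiser is $z=0$, where $p=1$. The endpoint $1$ is a maximiser with $\beta=4$, however, and Proposition 2 gives $k=1/2$ rather than $k=1$.

## 4. Summary and Future Directions

The theorem of Wood and Zhang follows from averaging the inequality $h(\lambda t)\le c\,h(t)$ and observing that a dilation by $\lambda$ multiplies area by $\lambda^2$. This replaces the bivariate expansion, the combinatorial identity, the definiteness check and the level set lemma of the original proof. That proof also shows along the way that $\mu(D_\epsilon)/\epsilon^{1/p}$ converges. This is not part of the theorem, and our argument bypasses it.

It is natural to ask whether the method helps with the multivariate problem raised in [9]. There the slope generally has no continuous extension to the diagonal, so a dilation would have to act on the direction of the chord as well as on its position and length. We have not treated that case.

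## References

1. Archetti, F., Betrò, B. and Steffè, S. (1976), "A theoretical framework for global optimisation via random sampling", in *Studies on Stochastic Optimization*, University of Pisa. (Cited from the account in [9].)
2. Bingham, N.H., Goldie, C.M. and Teugels, J.L. (1987), *Regular Variation*, Cambridge University Press.
3. Dai, M.-Z. and Zhang, C. (2026), "Poisson tangent limits and critical policy switching for sampled Bellman operators", arXiv:2608.11549.
4. de Haan, L. (1981), "Estimation of the minimum of a function using order statistics", *Journal of the American Statistical Association* **76**, 467–469.
5. Gnedenko, B.V. (1943), "Sur la distribution limite du terme maximum d'une série aléatoire", *Annals of Mathematics* **44**, 423–453.
6. Knuth, C., Chou, G., Ozay, N. and Berenson, D. (2020), "Planning with learned dynamics: probabilistic guarantees on safety and reachability via Lipschitz constants", arXiv:2010.08993.
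7. Strongin, R.G. (1973), "On the convergence of an algorithm for finding a global extremum", *Engineering Cybernetics* **11**, 549–555.
8. Weng, T.-W., Zhang, H., Chen, P.-Y., Yi, J., Su, D., Gao, Y., Hsieh, C.-J. and Daniel, L. (2018), "Evaluating the robustness of neural networks: an extreme value theory approach", *International Conference on Learning Representations*, arXiv:1801.10578.
9. Wood, G.R. and Zhang, B.P. (1996), "Estimation of the Lipschitz constant of a function", *Journal of Global Optimization* **8**, 91–103.
10. Zhigljavsky, A. and Žilinskas, A. (2008), *Stochastic Global Optimization*, Springer, New York.
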